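\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\diag}{diag}

\title{On the Gain Needed to Realize\\ the Resilience of Sparsity Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparsity pattern with $n$ rows is $k$-resilient if it keeps structural rank $n$ after any $k$ entries are removed, and strongly $k$-resilient if it contains $k+1$ disjoint patterns of structural rank $n$. We ask whether such a pattern contains one real matrix, with entries bounded by $1$, whose smallest singular value stays away from zero under all these failures. This value determines the gain required by the network passivation criterion that motivated both notions. We show that the two notions behave very differently. For every fixed $k\ge7$ and all large $n$, there is a $k$-resilient pattern in which every such matrix needs gain at least $\exp(n^{1/60})$ after some failure. For $k=n^{o(1)}$, every strongly $k$-resilient pattern contains a matrix for which gain $\exp(n^{o(1)})$ always suffices, and this matrix can be found in randomized polynomial time. The upper bound rests on a theorem about repairing perfect matchings of regular bipartite graphs along a fixed family of disjoint paths.
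\end{abstract}

\section{Introduction}

A network of dynamical agents is expected to keep working when some of its links fail. Structural system theory~\cite{Lin,Dion} studies this requirement through the zero pattern of the system matrices, and its conclusions hold for almost all values of the free entries. A designer, however, has to commit to particular values before knowing which links will fail. A matrix that keeps full rank but becomes exponentially close to singular is of little use.

In this paper, we study this issue for the two notions of resilience introduced by Belabbas, Chen, and Zelazo~\cite{BCZ}. Resilience asks that the structural rank survive any $k$ failures. Strong resilience is a sufficient condition for it, which they characterized and optimized in polynomial time. They showed that the two notions are distinct, but need the same least number of entries. We show that they are far apart when the cost is measured by the feedback gain.

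Within control theory, the distance between a rank condition and its quantitative counterpart is familiar from lower bounds on control energy~\cite{PZB,Ols}. The effect studied here is different, since it is caused entirely by the failures. For any one failure known in advance, a resilient pattern contains a matrix with orthonormal rows that avoids it.

In graph theory, resilience is studied under the name of matching preclusion~\cite{BHVY}. It is NP-hard to compute~\cite{LMMP}, and augmentation against one failure is treated in~\cite{HMS}. These works concern the existence of matchings. Conditioning of column submatrices of sparse matrices is studied in~\cite{HRT}. The closest results in spirit to our lower bound concern shortest paths: their structure may force exponentially large weights~\cite{BBW}, and they may have polynomially large hereditary discrepancy~\cite{BDG}. In our problem the designer can also exploit cancellations between terms of a determinant, and the lower bound has to withstand them. We know of no earlier bounds of the kind proved below.

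\subsection{Problem Motivation}

We recall the setting of~\cite{BCZ}, which builds on~\cite{SZ}. There are $n$ agents and $m$ controllers, coupled through a matrix $M\in\R^{n\times m}$. Agent $i$ has passivity index $\rho_i$, and controller $j$ applies a gain $\gamma_j$. The network is output-strictly passive provided that
\begin{equation}\label{eq:pass}
\diag(\rho)+M\diag(\gamma)M^\top>0 .
\end{equation}
We normalize so that $\rho_i=-1$ and $|M_{ij}|\le1$, and write
$$\sigma(M):=\min_{\|y\|=1}\|y^\top M\|$$
for the smallest singular value. Then~\eqref{eq:pass} can be met with all $\gamma_j\le\bar\gamma$ if and only if $\bar\gamma>\sigma(M)^{-2}$.

An attack on a set $F$ of links replaces $M$ by the matrix $M_F$ in which the entries of $F$ are zero. The gains may be retuned after the attack, but $M$ may not. Even for a strongly resilient pattern, a natural choice of $M$ can be very poor.

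\begin{example}\normalfont
Let $M=I+\frac12\Pi$, where $\Pi$ is the cyclic shift of order $n\ge2$. The matrix $M$ stays invertible when any one entry fails. If a diagonal entry fails, the result is, up to permutations, bidiagonal with $\frac12$ on the diagonal and $1$ next to it. Its inverse has an entry of modulus $2^n$, so the gain must exceed $4^n$. \qed
\end{example}

\subsection{Problem formulation and contributions}

A \emph{sparsity pattern} $\cS(n,m)$, with $m\ge n$, is the space of real $n\times m$ matrices that vanish outside a given set $E(\cS)$ of entries. Its \emph{rank} is the largest rank of its members.

\begin{definition}[Resilience and strong resilience~\cite{BCZ}]
The pattern $\cS(n,m)$ is \emph{$k$-resilient} if it has rank $n$ after the removal of any set of at most $k$ entries. It is \emph{strongly $k$-resilient} if it contains $k+1$ patterns of rank $n$ with pairwise disjoint sets of entries.
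\end{definition}

Unlike in~\cite{BCZ}, these terms mean here that the degree of resilience is \emph{at least} $k$.

\begin{definition}[Gain of a pattern]
The \emph{gain of $\cS$ under $k$ failures} is
$$\Gamma_k(\cS):=\inf_{M\in\cS,\ |M_{ij}|\le1}\ \ \max_{F\subseteq E(\cS),\ |F|\le k}\ \sigma(M_F)^{-2}.$$
\end{definition}

A generic member of a $k$-resilient pattern survives all failures. Hence $\Gamma_k(\cS)$ is finite exactly when $\cS$ is $k$-resilient. This leads to two questions:
\begin{enumerate}
\item[Q1:] Does $k$-resilience keep $\Gamma_k(\cS)$ moderate, for instance polynomial in $n$ when $k$ is fixed?
\item[Q2:] Does strong $k$-resilience give a better guarantee, and can a suitable matrix be computed?
\end{enumerate}

Theorem~\ref{thm:lower} answers Q1 in the negative for every $k\ge7$: the gain can be at least $\exp(n^{1/60})$. Theorem~\ref{thm:upper} answers Q2 in the affirmative: the gain is at most $\exp(n^{o(1)})$ whenever $k=n^{o(1)}$. As a by-product, we find that for fixed $k\ge7$ a $k$-resilient pattern may have no $k$-resilient subpattern with $o(n^2)$ entries (Corollary~\ref{cor:dense}). A strongly $k$-resilient pattern always has one with $(k+1)n$ entries.

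For the lower bound, we build a resilient pattern in which $k$ failures can force the matching through a chosen route of an acyclic digraph. The routes follow Hesse's product construction~\cite{Hesse}. Each of them passes through many small cells that no real weights can balance. An argument modeled on Roth's method of orthogonal functions~\cite{Roth} shows that the imbalances add up along some route.

For the upper bound, we find disjoint paths along which almost all of any repair can be carried out (Theorem~\ref{thm:paths}). They arise from rounding along cycles, as in Schrijver's matching algorithm~\cite{Sch98}. The rounding takes place inside the boundary-linked expanders of Goranci, R\"acke, Saranurak, and Tan~\cite{GRST}, from whom we also take the way of balancing the number of rounds against the loss per round. The main new step is to show that this rounding preserves tolerance to all $k$ failures, with no loss in $k$.

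\section{Bipartite graphs, matchings, and expanders}

\subsection{Background on matchings}

We identify $\cS(n,m)$ with the bipartite graph $G=(V_\alpha\cup V_\beta,E)$ whose left-nodes are the rows, whose right-nodes are the columns, and whose edges are the entries of $E(\cS)$. A matching is \emph{left-perfect} if it covers $V_\alpha$. The pattern has rank $n$ if and only if $G$ has a left-perfect matching. It is strongly $k$-resilient if and only if $G$ has $k+1$ disjoint ones~\cite{BCZ}.

We use three classical facts about bipartite multigraphs~\cite{Sch03}.
\begin{enumerate}
\item (Hall, Ore.) A maximum matching misses exactly $\max_{X\subseteq V_\alpha}(|X|-|N(X)|)$ left-nodes, where $N(X)$ is the set of neighbors of $X$.
\item (K\"onig.) If all left-nodes have degree $d$ and all right-nodes have degree at most $d$, then $E$ is a union of $d$ disjoint left-perfect matchings.
\item (Egerv\'ary.) If a perfect matching exists and the edges have integer costs $c$, then there is a function $\pi:V_\alpha\cup V_\beta\to\Z$ such that $\pi(\beta)-\pi(\alpha)\le c(e)$ for every edge $e=(\alpha,\beta)$, and $\sum_{V_\beta}\pi-\sum_{V_\alpha}\pi$ is the least cost of a perfect matching.
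\end{enumerate}
Deleting rows of a matrix does not decrease $\sigma$, and deleting zero columns does not change it.

\subsection{Decomposition into expanders}

For a multigraph on a node set $V$, let $e(S,S')$ be the number of edges between $S$ and $S'$, and set $\lambda:=\lceil\log_2|V|\rceil+1$. Given nonnegative rational node weights $\nu$, the algorithm of Leighton and Rao~\cite{LR} finds in polynomial time a set $S$ that minimizes
$$e(S,V\setminus S)/\min\{\nu(S),\nu(V\setminus S)\}$$
up to a factor $\tau=O(\lambda)$. A ratio with denominator zero counts as infinite. The next lemma is a node-weighted form of the decomposition of~\cite{GRST}. We include a proof of the version we need.

\begin{lemma}\label{lem:exp}
Let some nodes of a multigraph be marked, let $b(S)$ count the marked nodes of $S$, and let $0<\phi\le1$ be rational. One can partition $V$ into \emph{clusters} in polynomial time so that the following holds. Let $X$ be the set of edges between clusters, let $\partial(S)$ count the ends of such edges in $S$, and put $\nu(S):=\phi\, b(S)+\partial(S)/(10\lambda)$. Then:
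\begin{enumerate}
\item $|X|\le4\lambda\phi\, b(V)$;
\item $\tau\, e(S,C\setminus S)\ge\min\{\nu(S),\nu(C\setminus S)\}$ for every cluster $C$ and every $S\subseteq C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with the single cluster $V$. Whenever the algorithm of~\cite{LR} finds a cut of ratio less than $1$ in a cluster, split the cluster along it and update $X$ and $\nu$. Item~2 holds when the process stops.

For item~1, let $\epsilon=1/\lambda$ and consider $\sum_C\nu(C)^{1+\epsilon}$. Initially, this sum is at most $2\phi\, b(V)$. Suppose that a split cuts $x$ edges and that its sides have weights $p\le q$, so that $x<p$. Each side gains weight at most $\epsilon p/10$. By convexity, the sum decreases by at least
$$p^{1+\epsilon}\Big[(1-\tfrac{\epsilon}{10})(1+\epsilon)-(1+\tfrac{\epsilon}{10})^2\Big]\ge\tfrac{\epsilon}{2}\,p^{1+\epsilon}\ge\tfrac{\epsilon}{2}\,x .$$
The last inequality holds because $p>1$ unless $x=0$. Summing over all splits gives item~1.
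\end{proof}

\section{Main Results}

\subsection{On the gain of resilient and strongly resilient patterns}

\begin{theorem}\label{thm:lower}
For every $k\ge7$ there is an $n_0$ such that, for all $m\ge n\ge n_0$, some $k$-resilient pattern $\cS(n,m)$ satisfies $\Gamma_k(\cS)\ge\exp(n^{1/60})$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $\cS(n,m)$ be strongly $k$-resilient, with $k\ge1$. Put $\bar\lambda=\log_2(8(k+1)n)$ and $\bar\kappa=(k+1)\bar\lambda$. Then, with absolute implied constants,
$$\ln\Gamma_k(\cS)\le\bar\kappa^{O(1)}\,2^{O(\sqrt{\bar\lambda\log\bar\kappa})}.$$
In particular, if $k=n^{o(1)}$, then $\Gamma_k(\cS)\le\exp(n^{o(1)})$. In that case, a randomized polynomial-time algorithm finds a matrix achieving the bound with probability at least $1/2$.
\end{theorem}

The second theorem is derived from the following statement about graphs.

\begin{theorem}\label{thm:paths}
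Let $G$ be a $d$-regular bipartite multigraph on a node set $V$, with $d\ge2$. Put $\lambda=\lceil\log_2|V|\rceil+1$ and $\kappa=d\lambda$. One can find in polynomial time a subgraph $B$, which is a union of node-disjoint paths and contains a perfect matching of $G$, with the following property. For every set $F$ of fewer than $d$ edges, $G-F$ has a perfect matching with at most
$$h=\kappa^{O(1)}\,2^{O(\sqrt{\lambda\log\kappa})}$$
edges outside $B$.
\end{theorem}

We prove Theorems~\ref{thm:lower}, \ref{thm:paths}, and~\ref{thm:upper} in this order.

\subsection{Solution to Problem Q1}

Fix $k\ge7$ and set $a:=k-4$.

\medskip\noindent
\emph{From digraphs to resilient patterns.}
Let $\cD$ be an acyclic digraph with two disjoint node sets $\cP$ and $\cQ$, where $|\cQ|\ge5$. Let $\cR\subseteq\cP\times\cQ$ be a set of pairs $(p,q)$, each joined by a directed path from $p$ to $q$. We build a bipartite graph $G(\cD)$ from the following parts.
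\begin{enumerate}
\item The \emph{core} has a block $K_{k+1,k+1}$ for each node $v$ of $\cD$, with a distinguished left-node $v^+$ and right-node $v^-$. It has an edge $(v^+,w^-)$ for each arc $vw$.
\item There is a \emph{supply gadget} for each $p\in\cP\cup\{*\}$, where $*$ is a new symbol. It has a set $A_p$ of $a+2$ left-nodes. Each of them is joined to two \emph{common} right-nodes of the gadget and to its own \emph{private} right-node.
\item There is a \emph{demand gadget} for each $q\in\cQ$. It has a right-node $\beta_q$ joined to two left-nodes.
\item The \emph{pool} has $|\cQ|+a$ right-nodes, joined to all left-nodes of all supply and demand gadgets.
\end{enumerate}
In addition, we join all of $A_p$ to $p^-$ for $p\in\cP$, and $q^+$ to $\beta_q$ for $q\in\cQ$. Finally, we join all of $A_p$ to $\beta_q$ whenever $(p,q)\notin\cR$, which includes the case $p=*$.

\begin{lemma}\label{lem:res}
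The graph $G(\cD)$ is $k$-resilient.
\end{lemma}

\begin{proof}
Let $|F|\le k$. Suppose that $F$ contains $f_p$ edges of supply gadget $p$, and that a maximum matching of what is left of this gadget misses $j_p$ left-nodes. We claim that if $j_p>0$, then
\begin{equation}\label{eq:supply}
f_p\ge j_p+2\qquad\text{and}\qquad j_p\le a .
\end{equation}
Indeed, some $x\ge1$ nodes of $A_p$ have $y$ private and $z$ common neighbors left, with $j_p=x-y-z$. Thus
$$f_p\ge x(2-z)+(x-y)=j_p+x(2-z)+z\ge j_p+2.$$
If $z=2$, then $j_p\le x-2\le a$. If $z\le1$, then $x\ge j_p+z$ gives $f_p\ge2j_p+1$, so $j_p\le(a+3)/2\le a$. This proves~\eqref{eq:supply}.

Let $j=\sum_pj_p$, and let $i$ be the number of demand gadgets that lose both edges. After we take maximum matchings inside all gadgets, $|\cQ|+i+j$ of their left-nodes remain unmatched. Suppose that $i+j\le a$. The pool has at least $k+1$ nodes, so by K\"onig's theorem these left-nodes can be matched into it while avoiding $F$. For the same reason, each block of the core has a perfect matching avoiding $F$, and we are done.

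If $j=0$, then $i\le\lfloor k/2\rfloor\le a$. If two of the $j_p$ are positive, then $j+4+2i\le k$, and again $i+j\le a$. So we may assume that exactly one $j_p$ is positive and that $i+j>a$. Since $j\le a$ and $j+2+2i\le a+4$, we get $i=1$ and $j=a$. Hence $F$ lies entirely in one supply gadget $p$ and one demand gadget $q$.

Take an unmatched node of $A_p$. If $(p,q)\notin\cR$, match it to $\beta_q$. Otherwise, match it to $p^-$, use the edges $(v^+,w^-)$ along a path from $p$ to $q$, and match $q^+$ to $\beta_q$. In both cases, the rest of each block has a perfect matching. The remaining $|\cQ|+a$ left-nodes are matched into the pool.
\end{proof}

Given real weights on the nodes and arcs of $\cD$, the weight of a directed path is the product of the weights of its nodes and arcs. Let $g(v,w)$ be the sum of the weights of all directed paths from $v$ to $w$.

\begin{lemma}\label{lem:transfer}
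Let $M$ be a real matrix with pattern $G(\cD)$ and entries bounded by $1$. Suppose that $\sigma(M_F)\ge\sigma_0>0$ whenever $|F|\le k$. Then $\cD$ has real weights, those of the arcs being bounded by $1$, such that
\begin{equation}\label{eq:g}
|g(v,w)|\le1/\sigma_0\ \text{ for all }v,w,\qquad |g(p,q)|\ge\sigma_0/\sqrt k\ \text{ for all }(p,q)\in\cR .
\end{equation}
\end{lemma}

\begin{proof}
Let $F_{pq}$ consist of the $a+2$ private edges of supply gadget $p$ and the two edges of demand gadget $q$. It has $k$ elements. In $M_{F_{pq}}$, keep the rows of the core, of $A_p$, and of all demand gadgets. These rows vanish outside the columns of the core, the two common nodes of gadget $p$, the nodes $\beta_{q'}$ for $q'\in\cQ$, and the pool. Outside the core, this leaves $a+2+2|\cQ|$ rows and equally many columns. We obtain a square matrix $M^{pq}$ such that $\|M^{pq}x\|\ge\sigma_0\|x\|$ for all $x$.

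Let $C$ be the submatrix of the core. Taking $p=*$ and $x$ supported on the core shows that $C$ is invertible and $\|C^{-1}\|\le1/\sigma_0$. Write $C=C_0+C_1$, where $C_0$ holds the blocks and $C_1$ holds the arcs. Since $\cD$ is acyclic, $C_0$ is invertible and
$$C^{-1}=\sum_{j\ge0}(-C_0^{-1}C_1)^jC_0^{-1}$$
is a finite sum. Give node $v$ the weight $C_0^{-1}(v^-,v^+)$ and arc $vw$ the weight $-M(v^+,w^-)$. Then $g(v,w)=C^{-1}(v^-,w^+)$, which proves the first bound.

Now let $(p,q)\in\cR$. The only entry in column $\beta_q$ of $M^{pq}$ is $\omega=M(q^+,\beta_q)$. The vector $x=e_{\beta_q}-\omega\, C^{-1}e_{q^+}$ has norm at least $1$. Its image $M^{pq}x$ is supported on $A_p$, with entries bounded by $|g(p,q)|$. Since $|A_p|\le k$, the second bound follows.
\end{proof}

The graph $G(\cD)$ can be \emph{padded} to any size $(n,m)$ with $m\ge n$, provided that $n$ exceeds its number of right-nodes by at least $k+1$. To do so, add isolated right-nodes, and then add left-nodes joined to all right-nodes. The result is $k$-resilient: match the old left-nodes first, and apply K\"onig's theorem to the remaining complete bipartite graph. Its gain is at least that of $G(\cD)$, because deleting rows does not decrease $\sigma$.

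\begin{corollary}\label{cor:dense}
For every fixed $k\ge7$ and all large $n$, there is a $k$-resilient pattern $\cS(n,n)$ all of whose $k$-resilient subpatterns have $\Omega(n^2)$ entries.
\end{corollary}

\begin{proof}
Let $\cD$ have node set $\cP\cup\cQ$ and no arcs, with $\cR=\varnothing$ and $|\cP|=|\cQ|=\Theta(n)$, and pad. Suppose that a subpattern has no edge between $A_p$ and $\beta_q$. Then the square matrix $M^{pq}$ is singular, because the $k+1$ columns of block $q$ and the column $\beta_q$ are supported on $k+1$ rows. So a $k$-resilient subpattern has such an edge for every pair $(p,q)$.
\end{proof}

\noindent
\emph{A digraph with unique routes.}
Let $\ell$ be a large even integer, let $N=\ell^4$, and let $\cH=\Z_{\ell N}\times\Z_{\ell N^2}$. For $u\in[N]=\{1,\dots,N\}$, put $\hat u=(u,u^2)\in\cH$. A \emph{site} is a pair $(t,z)$ with $0\le t\le\ell$ and $z\in\cH^2$. For each $u\in[N]$, there is a \emph{link with parameter $u$} from $(t-1,z)$ to $(t,z+(\hat u,0))$ if $t$ is odd, and to $(t,z+(0,\hat u))$ if $t$ is even.

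The \emph{route} $(z,u,v)\in\cH^2\times[N]^2$ starts at $(0,z)$ and uses the parameters $u$ and $v$ alternately. It visits the sites $(t,z_t)$, where
$$z_t=z+\big(\lceil t/2\rceil\hat u,\ \lfloor t/2\rfloor\hat v\big).$$
It is the only path of links between its ends. To see this, let $u_1,\dots,u_{\ell/2}$ be the parameters of the odd steps of any such path. The moduli are large enough that $\sum u_i=\ell u/2$ and $\sum u_i^2=\ell u^2/2$ hold in $\Z$. Hence $\sum(u_i-u)^2=0$. The even steps are treated in the same way.

The sites with $t=0$ and $t=\ell$ form the sets $\cP$ and $\cQ$, and $\cR$ is the set of pairs of ends of routes. We replace every other site by a \emph{cell} with inputs $I_1,I_2,I_3$, middle nodes $w_1,w_2$, outputs $O_1,O_2,O_3$, and arcs
$$I_iw_i,\quad I_3w_i,\quad w_iO_i,\quad w_iO_3\quad(i=1,2),\qquad I_1O_2,\quad I_2O_1 .$$
A link with parameter $u$ enters a cell of layer $t$ at input number $\chi_t(u)$, and leaves a cell of layer $t$ at output number $\chi_t(u)$. The maps $\chi_t$ are supplied by the next lemma, and this completes the definition of $\cD$. All expectations below are over independent uniform variables.

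\begin{lemma}\label{lem:labels}
Let $\eta=\ell^{-7/4}$, with $\ell$ large. There are maps $\chi_t:[N]\to\{1,2,3\}$, for $0<t<\ell$, such that the functions $\varepsilon_{t,i}(u):=\mathbf 1[\chi_t(u)=i]-\frac13$ satisfy
$$\big|\,\E_{x\in\cH,\,u\in[N]}\ \varepsilon_{t,i}(u)\,w(u)\,A(x)\,A'(x+j\hat u)\big|\le\eta .$$
Here $A,A':\cH\to[-1,1]$ and $j\in\Z$ are arbitrary, and $w(u)$ is either $1$ or $\mathbf 1[\chi_{t'}(u)=i']$ with $t'\ne t$.
\end{lemma}

\begin{proof}
Choose all values $\chi_t(u)$ independently and uniformly. Fix $t$, $i$, $w$, and a character $\xi$ of $\cH$. By Hoeffding's inequality,
$$|\E_u\,\varepsilon_{t,i}(u)w(u)\xi(\hat u)|\le\eta$$
except with probability $\exp(-\Omega(N\eta^2))=\exp(-\Omega(\sqrt\ell))$. There are $\ell^{O(1)}$ such conditions, so some choice meets all of them. Since $\xi^j$ is again a character, the operator $A'\mapsto\E_u\,\varepsilon_{t,i}(u)w(u)A'(\cdot+j\hat u)$ has all its Fourier multipliers bounded by $\eta$. Its norm on $L^2(\cH)$ is therefore at most $\eta$.
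\end{proof}

In particular, each $\chi_t$ takes each of its three values with frequency within $\eta$ of $1/3$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider weights on $\cD$ as in Lemma~\ref{lem:transfer}, where we may assume $\sigma_0\le1$. Put $\Theta=\ln(\sqrt k/\sigma_0^3)$. We show that $\Theta\ge\sqrt\ell/200$.

\medskip\noindent
\emph{Sums along routes are small.}
For each cell, let $T_{ij}=g(I_i,O_j)$. By uniqueness of routes, the value $g(p,q)$ of a route is a product of the weights of $p$ and $q$, the weights of its $\ell$ links, and one number $T_{ij}$ from each of its cells. Each factor has modulus at most $1/\sigma_0$.

Fix one factor. The factors before it, if there are any, multiply to a value of $g$ times at most one link weight, and so do the factors after it. By~\eqref{eq:g}, the fixed factor has modulus at least $\sigma_0^3/\sqrt k$. Thus the logarithm of the modulus of every factor lies in $[-\Theta,\Theta]$. This applies to all links and all $T_{ij}$, since each occurs on some route.

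Let $Y(z,u,v)$ be the sum of these logarithms over the $\ell$ links and $\ell-1$ cells of the route. It differs from $\ln|g(p,q)|$ by the terms of $p$ and $q$, so
\begin{equation}\label{eq:Y}
|Y|\le3\Theta .
\end{equation}
Each link term is a function of $(z_t,u)$ or of $(z_t,v)$. The cell term of layer $t$ is $f_t(z_t;\chi_t(u),\chi_t(v))$, where $f_t(z;\cdot,\cdot)$ is the array $(\ln|T_{ij}|)$ of the cell $(t,z)$, transposed when $t$ is even.

\medskip\noindent
\emph{No cell is balanced.}
There are two paths from $I_3$ to $O_3$, one through each middle node. This gives the identity
$$\frac{T_{31}T_{13}}{T_{11}T_{33}}+\frac{T_{32}T_{23}}{T_{22}T_{33}}=1 .$$
Two real numbers with moduli in $(2/3,3/2)$ cannot sum to $1$. So the logarithm of the modulus of one of the two fractions has absolute value at least $\ln(3/2)>0.4$. Hence each cell has a $3\times3$ array $c_t(z;\cdot,\cdot)$, with four entries $\pm1$, five zeros, and zero row and column sums, such that
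\begin{equation}\label{eq:cell}
\sum_{i,j}c_t(z;i,j)f_t(z;i,j)\ge0.4 .
\end{equation}

\noindent
\emph{The imbalances add up.}
Put $\Psi_t(z,u,v)=c_t(z_t;\chi_t(u),\chi_t(v))$. Let $\Phi$ be bounded by $1$, and let it be a function either of $(z_{t'},u)$ with $t'$ arbitrary, or of $(z_{t'},u,\chi_{t'}(v))$ with $t'\ne t$. We claim that
\begin{equation}\label{eq:orth}
|\E\,\Psi_t\Phi|\le9\eta .
\end{equation}
Condition on $u$ and on the first component of $z$. The second component $x$ of $z_t$ is uniform and independent of $v$. The second component of $z_{t'}$ is $x+j\hat v$ for a fixed integer $j$. As the row sums of $c_t$ vanish, we have $\Psi_t=\sum_ic_t(z_t;\chi_t(u),i)\,\varepsilon_{t,i}(v)$. In the second case, we also split $\Phi$ according to the value of $\chi_{t'}(v)$. This leaves at most nine terms, each bounded by Lemma~\ref{lem:labels}, which proves~\eqref{eq:orth}. The same holds with $u$ and $v$ exchanged.

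Thus $\Psi_t$ has correlation at most $9\eta\Theta$ in modulus with every term of $Y$ except the cell term of layer $t$. Since $z_t$, $u$, and $v$ are independent, \eqref{eq:cell} shows that its correlation with that term is at least $0.4/9-9\eta\Theta$. Also, $|\E\,\Psi_t\Psi_{t'}|\le9\eta$ for $t\ne t'$. For $\Psi=\sum_{t=1}^{\ell-1}\Psi_t$ and large $\ell$, we obtain
$$\E\,\Psi Y\ge0.04(\ell-1)-18\,\ell^{1/4}\Theta,\qquad \E\,\Psi^2\le\ell+9\ell^{1/4}\le2\ell .$$
By~\eqref{eq:Y} and the Cauchy--Schwarz inequality, $\E\,\Psi Y\le3\Theta\sqrt{2\ell}$. Hence $\Theta\ge\sqrt\ell/200$ for large $\ell$.

It follows that $\ln\Gamma_k(G(\cD))=\Omega(\sqrt\ell)$. Since $|\cH|=\ell^{14}$, the graph $G(\cD)$ has $O(k\ell^{29})$ nodes, and it is $k$-resilient by Lemma~\ref{lem:res}. Given $n$, take the largest even $\ell$ that allows padding to size $(n,m)$. The padded pattern has $\ln\Gamma_k=\Omega((n/k)^{1/58})$, which exceeds $n^{1/60}$ for large $n$.
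\end{proof}

\subsection{Repairing a perfect matching along disjoint paths}

This subsection proves Theorem~\ref{thm:paths}. Throughout, $G$ is $d$-regular and $k=d-1$.

\medskip\noindent
\emph{Rounding.}
A \emph{weighting} is a map $\mu:E\to\{0,\dots,d\}$ with sum $d$ at every node. We write $\mu(E')$ for its sum over a set $E'$ of edges. An edge is \emph{live} if $0<\mu(e)<d$, and \emph{dead} otherwise. No node has exactly one live edge. A \emph{branch node} has at least three. A \emph{wire} is a path of live edges whose inner nodes have exactly two live edges. Consecutive edges of a wire have weights that sum to $d$.

Let $R=2^{\lceil\sqrt{\lambda\log_2\kappa}\,\rceil}$ and $\phi=1/(8\lambda R)$, and start from $\mu_0\equiv1$. Round $i$ produces $\mu_{i+1}$ from $\mu_i$ as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:exp} to the graph of live edges, with the branch nodes marked. For each cluster $C$, let $E_C$ be the set of edges that are live in $\mu_i$ and have both ends in $C$.
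\item While the currently live edges of some $E_C$ contain a cycle, add $+1$ and $-1$ alternately around it, repeating this until one of its edges dies.
\end{enumerate}
Dead edges never change. After the round, the live edges outside the set $X$ of Lemma~\ref{lem:exp} form a forest. Summing $\deg-2$ over the non-isolated nodes of the live graph, we see that $\mu_{i+1}$ has at most $2|X|$ branch nodes. So each round divides their number by at least $R$.

Once there are no branch nodes, the next round has $X=\varnothing$. It leaves a forest without leaves, that is, no live edge at all. Thus, after $r=\lceil\lambda/\log_2R\rceil+1$ rounds, we have $\mu_r=d\,\mathbf 1_P$ for a perfect matching $P$.

\medskip\noindent
\emph{The paths.}
Call an edge \emph{interior} if, for some $i$, it is live in $\mu_i$ and neither of its ends is a branch node of $\mu_i$. Let $B_0$ consist of $P$ and the interior edges.

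Every node $v$ has degree at most $2$ in $B_0$. Indeed, suppose that $v$ has an interior edge, and let $i$ be the first index at which $v$ is not a branch node. All interior edges at $v$ are live in $\mu_i$. So $v$ has exactly two live edges in $\mu_i$, and its other edges have weight $0$. The edge of $P$ at $v$ is then one of these two as well.

Hence $B_0$ is a disjoint union of paths and cycles. We obtain $B$ by deleting from each cycle one edge that is not in $P$. The construction takes polynomial time.

\medskip\noindent
\emph{Dual formulation.}
Fix $F$ with $|F|\le k$. By K\"onig's theorem, $G-F$ has a perfect matching. Let $h_F$ be the least number of edges outside $B_0$ in such a matching. Let $\pi$ be the function given by Egerv\'ary's theorem for $G-F$, with cost $0$ on $B_0$ and cost $1$ elsewhere. For each \emph{level} $s\in\Z$, define $S_s=\{v:\pi(v)\le s\}$ and
$$U_s=\{(\alpha,\beta)\in E:\pi(\alpha)\le s<\pi(\beta)\},\qquad D_s=\{(\alpha,\beta)\in E:\pi(\beta)\le s<\pi(\alpha)\}.$$
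Put $w_s=|P\cap U_s|-|P\cap D_s|$. Summing $\pi(\beta)-\pi(\alpha)$ over $P$ gives $h_F=\sum_sw_s$. Edges of $P$ have cost $0$, so $P\cap U_s\subseteq F$. Call $s$ \emph{positive} if $w_s\ge1$. Then
\begin{equation}\label{eq:pos}
h_F\le k\cdot\#\{\text{positive levels}\},\qquad |P\cap D_s|<k\ \text{ if $s$ is positive.}
\end{equation}

Now fix a cluster $C$ of round $i$. The restriction of $\mu_{i+1}-\mu_i$ to $E_C$ has sum zero at every node. Therefore
\begin{equation}\label{eq:flux}
f_s:=\mu_i(E_C\cap D_s)-\mu_i(E_C\cap U_s)=\mu_{i+1}(E_C\cap D_s)-\mu_{i+1}(E_C\cap U_s).
\end{equation}
Let $x_s=|E_C\cap(U_s\cup D_s)|$ and $u_s=|(E_C\cap U_s)\setminus F|$. We say that $s$ is \emph{exceptional for $C$} if $x_s<4d^2u_s$. The next two lemmas show that few levels are exceptional, and that a few wires account for the cluster at all other positive levels.

\begin{lemma}\label{lem:few}
At most $\kappa^{O(1)}R$ levels are exceptional for $C$.
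\end{lemma}

\begin{proof}
Let $b_s$ be the number of branch nodes of $\mu_i$ in $C\cap S_s$, and let $b$ be their number in $C$. An edge counted by $u_s$ has cost $1$, and $\pi$ takes the values $s$ and $s+1$ at its ends. It is live but not interior, so one of its ends is a branch node. Hence $u_s\le d(b_{s+1}-b_{s-1})$.

By Lemma~\ref{lem:exp}, $x_s\ge(\phi/\tau)\min\{b_s,b-b_s\}$. With $\theta=\phi/(4d^3\tau)$, an exceptional level thus satisfies
$$b_{s+1}>(1+\theta)\,b_{s-1}\qquad\text{or}\qquad b-b_{s-1}>(1+\theta)(b-b_{s+1}).$$
The integers $b_s$ are nondecreasing and lie in $[0,|V|]$. So each inequality holds for $O(\lambda/\theta)$ levels of each parity.
\end{proof}

\begin{lemma}\label{lem:wires}
There is a family $\cT_C$ of at most $L=\kappa^{O(1)}$ wires of $\mu_{i+1}$, contained in $E_C$, with the following property. Let $K_C$ consist of the edges of these wires and the edges of $E_C$ that are dead in $\mu_{i+1}$. If $s$ is positive and not exceptional for $C$, then one of the following holds:
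\begin{enumerate}
\item[(a)] $\mu_{i+1}(K_C\cap D_s)\ge d^2$;
\item[(b)] $E_C\cap U_s\subseteq F$ and $E_C\cap D_s\subseteq K_C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The edges of $E_C$ that are live in $\mu_{i+1}$ form a forest. Call a node of this forest a \emph{junction} if it has degree at least $3$ in the forest or is an end of an edge of $X$. Every leaf is a junction, and the junctions cut the forest into wires. In this proof we consider only these wires.

Let $s$ be positive and not exceptional. Let $n_s$ be the number of wires that meet $D_s$, and $c_s$ the number that meet $U_s\cup D_s$. Then $c_s\le x_s$ and $c_s\le n_s+u_s+k$.

\medskip\noindent
\emph{Step 1: a large cut forces many wires.}
The weights $\mu_i$ on $E_C$ lie between $1$ and $d-1$, and $u_s\le x_s/(4d^2)$. So
\begin{equation}\label{eq:flow}
f_s\ge x_s-d(u_s+k)\ge x_s/2-d^2 .
\end{equation}
For an upper bound, write $\mu_{i+1}=d\,\mathbf 1_P+\delta$. The function $\delta$ vanishes on dead edges. Along a wire, it alternates between two opposite values of modulus less than $d$. Its contribution to the right side of~\eqref{eq:flux} therefore telescopes along each wire. This contribution has modulus less than $d$, and it vanishes unless $S_s$ separates the ends of the wire. With~\eqref{eq:pos}, we get
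$$f_s\le dk+dc_s\le d(n_s+u_s+2k).$$
Comparing with~\eqref{eq:flow} gives $x_s\le12d^2(n_s+1)$.

\medskip\noindent
\emph{Step 2: one side of the cut has few wires.}
Let $n_s^-$ count the wires with a node in $S_s$, and $n_s^+$ those with a node outside $S_s$. View the wires lying entirely in $S_s$ as the edges of a forest on the junctions. A node of degree $1$ or $2$ in this forest is an end of an edge of $X$, or an end of one of the $c_s$ crossing wires. A forest has at most twice as many edges as it has nodes of degree $1$ or $2$. Hence
$$n_s^-\le2\,\partial(C\cap S_s)+5c_s,\qquad\text{and likewise}\qquad n_s^+\le2\,\partial(C\setminus S_s)+5c_s .$$
By Lemma~\ref{lem:exp}, one of the two values of $\partial$ is at most $10\lambda\tau x_s$. Together with Step~1, this yields
\begin{equation}\label{eq:dense}
\min\{n_s^-,n_s^+\}\le J(n_s+1),\qquad J:=12d^2(20\lambda\tau+5).
\end{equation}

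\noindent
\emph{Step 3: selection.}
Let $t=16(d^2+\lambda)$. Order the wires by increasing minimum of $\pi$, and select the $j$th one with probability $\min\{1,2Jt/j\}$, independently. Make a second selection in the same way, ordering by decreasing maximum of $\pi$. Let $\cT_C$ be the union of the two selections.

Suppose that the minimum in~\eqref{eq:dense} is $n_s^-$; the other case is symmetric. The $n_s$ wires meeting $D_s$ are among the first $n_s^-$ of the first order. If $n_s^-\le2Jt$, all of them are selected. Otherwise $n_s\ge1$, so $n_s^-\le2Jn_s$, and the expected number selected is at least $t$. By Chernoff's bound, at least $t/2\ge d^2$ of them are then selected, except with probability $e^{-t/8}$.

There are at most $|V|+1$ distinct sets $S_s$, so these exceptions have total probability less than $1/2$. By Markov's inequality, $|\cT_C|\le L:=8Jt(1+\ln|V|)$ with probability at least $1/2$. Fix an outcome with both properties.

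If at least $d^2$ of the wires meeting $D_s$ are selected, then (a) holds. Otherwise all of them are selected, and $E_C\cap D_s\subseteq K_C$. If $u_s=0$, this is (b). If $u_s\ge1$, then $x_s\ge4d^2$. By~\eqref{eq:flux} and~\eqref{eq:flow}, we then have $\mu_{i+1}(K_C\cap D_s)\ge f_s\ge d^2$, which is (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
We define a family $\cT_i$ of wires of $\mu_i$ for each $i$, starting from $\cT_0=\varnothing$. Call a cluster $C$ of round $i$ \emph{active} if $E_C$ contains an edge of $F$ or a whole wire of $\cT_i$. A wire of $\cT_i$ that is not contained in any $E_C$ has an edge in $X$. The weight of that edge does not change in this round, so no weight on the wire changes. Let $\cT_{i+1}$ consist of these unchanged wires and of the families $\cT_C$ of all active clusters.

Round $i$ has at most $|\cT_i|+k$ active clusters, and $|\cT_{i+1}|+k\le(L+1)(|\cT_i|+k)$. So there are at most $k(L+1)^r$ active clusters in all.

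We claim that every positive level is exceptional for some active cluster. Suppose that a positive level $s$ is not. Let $K_i$ consist of the dead edges of $\mu_i$ and the edges of the wires in $\cT_i$, and put
$$q_i=\mu_i(F\cap U_s)-\mu_i(K_i\cap D_s).$$
We show by induction that $q_i\le k$. This holds for $i=0$, because $\mu_0\equiv1$.

If some active cluster of round $i$ satisfies (a), then $q_{i+1}\le kd-d^2<0$. Otherwise, every active cluster $C$ satisfies (b). The edges of $E_C$ then contribute exactly $-f_s$ to $q_{i+1}$ and, by~\eqref{eq:flux}, at least $-f_s$ to $q_i$. Outside the active sets $E_C$, the edges of $F\cup K_i$ keep their weights, and the edges of $K_i$ belong to $K_{i+1}$. Hence $q_{i+1}\le q_i$, which completes the induction.

In $\mu_r$ all edges are dead, and $P\cap U_s\subseteq F$. So $q_r=d\,w_s\ge d>k$. This contradiction proves the claim. By~\eqref{eq:pos}, Lemma~\ref{lem:few}, and the choice of $R$,
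$$h_F\le k^2(L+1)^r\kappa^{O(1)}R=\kappa^{O(1)}\,2^{O(\sqrt{\lambda\log\kappa})}.$$

It remains to pass from $B_0$ to $B$. Take a perfect matching of $G-F$ with $h_F$ edges outside $B_0$. At most $2h_F+k$ cycles of $B_0$ touch one of these edges or contain an edge of $F$. On every other cycle, replace the matching by $P$. The result avoids $F$ and has at most $3h_F+k$ edges outside $B$.
\end{proof}

\subsection{Solution to Problem Q2}

We give weight $1$ to the edges of $B$ and very small weights to all other edges. A repair then loses nothing along $B$, however far it travels, and it uses at most $h$ small entries.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $d=k+1$. Keep $d$ disjoint left-perfect matchings of $\cS$, whose union can be found by a max-flow computation~\cite{BCZ}, and discard the isolated right-nodes. This leaves $m'$ right-nodes, with $\max\{n,d\}\le m'\le dn$. Add $m'-n$ left-nodes, and edges at them, to obtain a $d$-regular bipartite multigraph $G$ with edge set $E$. It suffices to construct a good square matrix on $G$ and then delete the added rows. Parallel edges, which occur only in the added rows, contribute separate summands to an entry.

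Let $B$ and $h\ge1$ be as in Theorem~\ref{thm:paths}, and let $M_0$ be the $0/1$ matrix of $B$. A forest has at most one perfect matching. So all minors of $M_0$ lie in $\{0,\pm1\}$, and $\det M_0=\pm1$. In particular, $\sigma(M_0)\ge1/m'$. Set
$$Y=2m'(|E|+1)^k,\qquad Q=|E|\,Y,\qquad \zeta=\tfrac14\,Q^{-h-1}.$$
Choose independent uniform integers $y_e\in[1,Y]$ for $e\notin B$, and let $W$ be the matrix they define. Put $M=M_0+\zeta W$. The entries in the original rows are bounded by $1$.

\medskip\noindent
\emph{Determinants.}
For $|F|\le k$, write $\det M_F=\sum_jc_{F,j}(y)\,\zeta^j$. The polynomial $c_{F,j}$ has one monomial, with coefficient $\pm1$, for each perfect matching of $G-F$ with exactly $j$ edges outside $B$. These monomials are distinct, because $B$ is a forest. Hence $|c_{F,j}(y)|\le Q^j$.

By Theorem~\ref{thm:paths}, the first index $j$ for which $c_{F,j}$ is not the zero polynomial is at most $h$. By the Schwartz--Zippel lemma~\cite{Schwartz}, this polynomial vanishes at $y$ with probability at most $m'/Y$. There are at most $(|E|+1)^k$ sets $F$. So, with probability at least $1/2$, its value is a nonzero integer for every $F$. In that case,
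$$|\det M_F|\ge\zeta^j\Big(1-\sum_{i\ge1}Q^{j+i}\zeta^i\Big)\ge\zeta^h/2 .$$
The same expansion gives $|\det M|\le2$.

\medskip\noindent
\emph{Singular values.}
Since $\|\zeta W\|\le\zeta Q\le1/(2m')$, we have $\sigma(M)\ge1/(2m')$. Write $M_F=MT$ with $T=I-M^{-1}(M-M_F)$. The matrix $M-M_F$ has rank at most $k$ and norm at most $k$. So at most $k$ singular values of $T$ exceed $1$, and none exceeds $1+2m'k$. Therefore
$$\sigma(M_F)\ge\frac{1}{2m'}\cdot\frac{|\det T|}{(1+2m'k)^k}\ge\frac{\zeta^h}{8m'(1+2m'k)^k}.$$
We have $\lambda\le\bar\lambda$ and $\log Q=O(\bar\kappa)$. Hence $\ln\Gamma_k(\cS)\le O(\bar\kappa h^2)$, which is the stated bound. If $k=n^{o(1)}$, the entries of $M$ are rational numbers with $n^{o(1)}$ bits, and every step takes polynomial time.
\end{proof}

\section{Conclusion}

We have studied how much gain is needed to turn structural resilience into resilience of one fixed real matrix. For each fixed $k\ge7$, resilience alone allows the logarithm of the gain to grow like a power of $n$. Strong resilience keeps it at $n^{o(1)}$ for all $k=n^{o(1)}$. Thus the notion that~\cite{BCZ} can optimize efficiently also carries a numerical guarantee that the weaker notion lacks.

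Several questions remain. We do not know whether strong resilience gives a polynomial gain for every fixed $k$. Theorem~\ref{thm:lower} says nothing about $k\le6$, its proof uses that the entries are real, and we have not optimized the exponent $1/60$.

\end{document}
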